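# Distributionally Robust Project Crashing with Uncorrelated Activities: Lower Bounds for Grid and Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the worst-case expected makespan of a project is a compact semidefinite program when correlations are specified only among activities that leave a common node. We show that this does not extend to the simplest complete specification, in which all activities are uncorrelated. On grid networks, evaluating the objective and finding a near-optimal crashing decision are both strongly NP-hard. Unconditionally, every exact semidefinite formulation of the objective on a suitable grid with $m$ arcs has size $2^{\Omega(m^{1/13})}$. For series-parallel networks we identify the parameter that governs tractability. If it is bounded, path enumeration gives a compact formulation. If it grows polynomially along an efficiently constructible family, the problem is NP-hard on that family when the accuracy is given in binary. A chain of parallel pairs of activities with a single deadline is one such family.

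**Keywords:** distributionally robust optimization, project networks, makespan, NP-hardness, semidefinite extension complexity

## 1 Introduction

A project is described by a directed acyclic network $\mathcal G$ whose $m$ arcs are activities. By a *path* we mean a path from the start node to the final node, identified with its incidence vector $\boldsymbol x\in\{0,1\}^m$. Every arc is assumed to lie on a path. For durations $\boldsymbol t$, the makespan is

$$Z(\boldsymbol t)=\max\{\boldsymbol t^T\boldsymbol x:\boldsymbol x\text{ is a path}\}.\tag{1.1}$$

In distributionally robust crashing, a manager spends resources on the moments of the durations. An adversary then chooses a distribution with those moments to maximize the expected makespan.

Ahipasaoglu, Natarajan and Shi [1] solve this problem by a compact semidefinite program (SDP) when a correlation matrix is given for the arcs leaving each node and all other correlations are unknown. They ask which further instances are tractable.

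The first candidate comes from their own paper. They suggest the identity correlation matrix as a model of independent activities, and they experiment with independent activities on grids. Their formulation, however, uses only the zero correlations within a node. We show that no compact exact formulation can use all of them, even on grids.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ for an indicator. The norm $\|\cdot\|$ is Euclidean. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients. The cut polytope $\mathrm{CUT}_n$ is the convex hull of the vectors $(\mathbf 1[b_u\ne b_v])_{u<v}$ for $\boldsymbol b\in\{0,1\}^n$. For a polytope $\mathcal C$, $\mathrm{rk}(\mathcal C)$ is the least $N$ such that $\mathcal C$ is an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices.

## 2 Literature Review

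### 2.1 Moment Bounds on the Makespan

Hagstrom [7] proved that the expected makespan is hard to compute for independent discrete durations. Worst-case bounds with a full covariance matrix are also hard in general [2, 14]. We know of no hardness result for a project network with the identity correlation matrix.

Natarajan and Teo [13] express the full-covariance bound through the convex hull of the points $(\boldsymbol x,\boldsymbol x\boldsymbol x^T)$. A compact description of this hull suffices for tractability, but it is not necessary. For a chain of parallel pairs of arcs, the hull is a correlation polytope, yet the uncorrelated bound is just a sum over the pairs. Tractable block-diagonal patterns of known correlations appear in [1, 12, 15].

### 2.2 Probability Bounds and Extended Formulations

Bounding probabilities from arbitrarily prescribed intersection probabilities is NP-hard [9, 16]. Pairwise independence removes most of that freedom. Under this assumption, Ramachandra and Natarajan [17] obtain the tight upper bound on a union in closed form.

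Our size bounds use two known results. They are stated for the correlation polytope, which is affinely isomorphic to a cut polytope [3].

- Lee, Raghavendra and Steurer [11, Theorem 1.1] give $\mathrm{rk}(\mathrm{CUT}_n)\ge 2^{\Omega(n^{2/13})}$.
- Fawzi and Parrilo [4] show that a lift of $\mathrm{CUT}_n$ by semidefinite blocks of any fixed order needs $2^{\Omega(n)}$ blocks.

Any improvement of the first bound (see [10] for recent progress) passes directly to our result.

In this paper, we choose moments at which the subgradients of the objective are the arc criticality vectors of random paths that visit certain arcs pairwise independently. We then show that on a grid, a section of this polytope projects onto $\mathrm{CUT}_n$. The proofs borrow Scarf's quadratic majorant [19], the second Bonferroni inequality, a weighted second-moment inequality [5], and Wojtczak's use of prime denominators [20].

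## 3 Model and Results

### 3.1 Model

For means $\boldsymbol\mu$ and standard deviations $\boldsymbol\sigma$, let

$$\phi(\boldsymbol\mu,\boldsymbol\sigma)=\sup\left\{\mathbb E\,Z(\boldsymbol\mu+\mathrm{Diag}(\boldsymbol\sigma)\tilde{\boldsymbol\xi}):\ \mathbb E\tilde{\boldsymbol\xi}=\boldsymbol 0,\ \mathbb E\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^T=\boldsymbol I\right\}.\tag{3.1}$$

This function is convex, and it is nondecreasing in $\boldsymbol\mu$. It has two further elementary properties.

- **(P1)** It is 1-Lipschitz in the $\ell_1$-norm of $(\boldsymbol\mu,\boldsymbol\sigma)$.
- **(P2)** Number the nodes topologically. Adding $M(j-i)$ to the mean of every arc $(i,j)$ adds a known constant to $\phi$.

We study two tasks, each with rational data and an accuracy $\epsilon>0$.

- *Evaluation:* compute $\phi(\boldsymbol\mu,\boldsymbol\sigma)$ within $\epsilon$.
- *Crashing:* for given $\boldsymbol d_1,\boldsymbol d_2\ge\boldsymbol0$, find an $\epsilon$-optimal solution of

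$$\min\{\phi(\bar{\boldsymbol\mu}-y_1\boldsymbol d_1-y_2\boldsymbol d_2,\boldsymbol\sigma):\ y_1,y_2\ge0,\ y_1+y_2\le B\}.\tag{3.2}$$

Problem (3.2) is a two-resource case of the allocation model (3.5) in [1].

An *exact semidefinite formulation of size $N$* consists of an affine space $\mathcal L$ and an affine map $\boldsymbol A$ into the symmetric $N\times N$ matrices such that, for all $\boldsymbol\mu,\boldsymbol\sigma\ge\boldsymbol 0$,

$$\phi(\boldsymbol\mu,\boldsymbol\sigma)=\inf\{\tau:(\boldsymbol\mu,\boldsymbol\sigma,\tau,\boldsymbol z)\in\mathcal L,\ \boldsymbol A(\boldsymbol\mu,\boldsymbol\sigma,\tau,\boldsymbol z)\succeq0\}.\tag{3.3}$$

The conic crashing programs in [1] represent their objectives in this way.

### 3.2 Existing Formulation

Moment duality, applied as in (3.16) of [1] with one constraint per path, gives

$$\phi(\boldsymbol\mu,\boldsymbol\sigma)=\min\left\{\lambda_0+\operatorname{trace}\boldsymbol\Lambda:\ \begin{pmatrix}\lambda_0-\boldsymbol\mu^T\boldsymbol x&\frac12(\boldsymbol\lambda-\mathrm{Diag}(\boldsymbol\sigma)\boldsymbol x)^T\\ \frac12(\boldsymbol\lambda-\mathrm{Diag}(\boldsymbol\sigma)\boldsymbol x)&\boldsymbol\Lambda\end{pmatrix}\succeq0\ \text{ for all paths }\boldsymbol x\right\}.\tag{3.4}$$

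On a grid with sides $O(n)$, this formulation has size $2^{O(n)}$.

### 3.3 New Lower Bounds

Arcs in a grid point right or up, as in Example 3 of [1].

**Proposition 1.** *Consider the grids of width $6n+1$ and height $6n+2$.*

*(a) Evaluation and crashing are NP-hard, even when all data, including $\epsilon$, have polynomially bounded numerators and a polynomially bounded common denominator. Hence neither has a fully polynomial approximation scheme unless P = NP. For any fixed $C$, one may also require $\mu_e\ge C\sigma_e>0$ on every arc.*

*(b) Every exact semidefinite formulation has size at least $\mathrm{rk}(\mathrm{CUT}_n)-1\ge2^{\Omega(m^{1/13})}$. If its blocks have bounded order, its size is $2^{\Omega(\sqrt m)}$.*

The next result shows that the information structure of [1] cannot be enlarged in general by even one more node.

**Proposition 2.** *Suppose that a positive definite correlation matrix is given for the arcs leaving each node, as in [1]. Suppose also that the arcs entering the final node are known to be uncorrelated. Evaluating the worst-case expected makespan on general networks is then strongly NP-hard.*

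To state the last result, split a network into *blocks* at the nodes that lie on every path. A set of arcs is *shattered* if each of its subsets is its intersection with some path. Let $\nu(\mathcal G)$ be the largest size of a shattered set contained in one block.

**Proposition 3.** *(a) Every network has an exact semidefinite formulation of size $(m+1)^{\nu(\mathcal G)+O(1)}$.*

*(b) Let $\mathcal G_1,\mathcal G_2,\dots$ be series-parallel networks. Suppose that $\mathcal G_k$, together with a shattered set of $k$ arcs in one block, can be constructed in time polynomial in $k$. Then evaluation and crashing, with data and $\epsilon$ in binary, are NP-hard on this family.*

Part (b) applies to the network with makespan $\max\{t_0,\sum_{i=1}^k\max(t_i,t_i')\}$. Deleting the deadline arc $t_0$ reduces $\nu$ from $k$ to $1$.

## 4 Criticality Indices and Pairwise Independence

### 4.1 Subgradient Characterization

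Fix arcs $e_1,\dots,e_k$ and numbers $q_i\in(0,1)$. For a path $\boldsymbol x$, write $s_i=x_{e_i}$. Define base moments by

$$\mu^0_{e_i}=2q_i-1,\qquad \sigma^0_{e_i}=2\sqrt{q_i(1-q_i)},$$

with both moments zero on all other arcs.

Call a random path *$\boldsymbol q$-independent* if $s_1,\dots,s_k$ are pairwise independent with means $q_1,\dots,q_k$. Let $\mathcal P$ be the polytope of the vectors $\mathbb E\tilde{\boldsymbol x}$ of such paths, and assume throughout this section that $\mathcal P\ne\emptyset$. For $\boldsymbol r\in\mathbb R^m$, put

$$v(\boldsymbol r)=\max_{\bar{\boldsymbol x}\in\mathcal P}\boldsymbol r^T\bar{\boldsymbol x},\qquad \psi(y)=\phi(\boldsymbol\mu^0+y\boldsymbol r,\boldsymbol\sigma^0)-\sum_iq_i.$$

A *majorant* of $\boldsymbol r$ is a polynomial $Q$ of degree at most two with $Q(\boldsymbol s)\ge\boldsymbol r^T\boldsymbol x$ on every path. For any $Q$ of degree at most two, $\bar Q$ denotes its expectation under independent Bernoulli variables with means $q_i$.

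**Lemma 1.** *(a) For $y\ge0$, we have $\psi(y)\ge y\,v(\boldsymbol r)$.*

*(b) If $Q$ is a majorant of $\boldsymbol r$ and $\|Q\|_1\le\Gamma$, then $\psi(y)\le y\bar Q+2\Gamma^2y^2$ for $0\le y\le1/(2\Gamma)$.*

*(c) The subdifferential of $\phi(\cdot,\boldsymbol\sigma^0)$ at $\boldsymbol\mu^0$ is $\mathcal P$.*

*Proof.* (a) Take a $\boldsymbol q$-independent path $\tilde{\boldsymbol x}$ attaining $v(\boldsymbol r)$. Give $e_i$ the duration $2s_i-1+yr_{e_i}$, and give every other arc $e$ the duration $yr_e$. These durations have the required moments, and $\tilde{\boldsymbol x}$ has length $\sum_is_i+y\boldsymbol r^T\tilde{\boldsymbol x}$.

(b) For a feasible $\tilde{\boldsymbol\xi}$, put $u_i=q_i+\sqrt{q_i(1-q_i)}\,\tilde\xi_{e_i}$. The length of a path is

$$\sum_i(2u_i-1)s_i+y\boldsymbol r^T\boldsymbol x\le\|\boldsymbol u\|^2-\|\boldsymbol s-\boldsymbol u\|^2+yQ(\boldsymbol s).$$

Expanding $Q$ about $\boldsymbol u$ gives

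$$yQ(\boldsymbol s)\le yQ(\boldsymbol u)+\tfrac12y^2\|\nabla Q(\boldsymbol u)\|^2+(\tfrac12+y\Gamma)\|\boldsymbol s-\boldsymbol u\|^2.$$

Hence $Z\le\|\boldsymbol u\|^2+yQ(\boldsymbol u)+\frac12y^2\|\nabla Q(\boldsymbol u)\|^2$. The right side is quadratic in $\boldsymbol u$, and $\boldsymbol u$ has the first two moments of independent Bernoulli variables. Its expectation can therefore be computed on $\{0,1\}^k$, where $\|\nabla Q\|\le2\Gamma$.

(c) Linear programming duality gives a majorant with $\bar Q=v(\boldsymbol r)$. By (a) and (b), $\psi(0)=0$ and $\psi'(0+)=v(\boldsymbol r)$. Thus the directional derivative is the support function of $\mathcal P$. □

### 4.2 Transfer of Lower Bounds

**Lemma 2.** *Suppose that from an instance of an NP-hard decision problem one can compute, in polynomial time, a network, arcs $e_i$ and rational $\boldsymbol q,\boldsymbol r,\beta,\gamma,\Gamma$. Assume that $0<\gamma\le1\le\Gamma$, that $\|\boldsymbol r\|_1,|\beta|\le\Gamma$, and that:*

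- *for a yes-instance, $v(\boldsymbol r)\ge\beta+\gamma$;*
- *for a no-instance, $\boldsymbol r$ has a majorant with $\bar Q\le\beta-\gamma$ and $\|Q\|_1\le\Gamma$.*

*Then evaluation and crashing are NP-hard on these networks at accuracy $\epsilon=\gamma^3/(128\Gamma^3)$, even if $\mu_e\ge C\sigma_e>0$ on every arc.*

*Proof.* Let $\delta=\gamma/(4\Gamma^2)$ and $\Delta(y)=\psi(y)-\beta y$, so that $\Delta(0)=0$. On $[0,\delta]$, Lemma 1 and (P1) give

$$\Delta(y)\ge\gamma y\quad\text{(yes)},\qquad -2\Gamma y\le\Delta(y)\le-\gamma y/2\quad\text{(no)}.$$

Knowing $\Delta(\delta)$ within $2\epsilon=\gamma^2\delta/(16\Gamma)$ therefore decides the instance. So does a $2\epsilon$-minimizer $y$ of $\Delta$ on $[0,\delta]$. In the yes case, $y\le\gamma\delta/(16\Gamma)$. In the no case, $\Delta(y)\le-\gamma\delta/4$, so $y\ge\gamma\delta/(8\Gamma)$.

To obtain the form (3.2), let $\boldsymbol d$ be $\boldsymbol r$ with $\beta$ subtracted on the arcs leaving the start node. Up to a constant, $\Delta(y)=\phi(\boldsymbol\mu^0+y\boldsymbol d,\boldsymbol\sigma^0)$. Write $\boldsymbol d=\boldsymbol d_2-\boldsymbol d_1$ using its positive and negative parts, and set $\bar{\boldsymbol\mu}=\boldsymbol\mu^0+\delta\boldsymbol d_2$ and $B=\delta$. By monotonicity we may raise $y_2$ to $\delta-y_1$. The objective is then $\Delta(y_1)$ up to a constant.

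Finally, replace $\boldsymbol\sigma^0$ by a positive rational vector within $\ell_1$-distance $\epsilon/2$, and use (P2) to make the means large. By (P1), accuracy $\epsilon$ for the new instance gives accuracy $2\epsilon$ for the old one. □

**Lemma 3.** *An exact semidefinite formulation of size $N$ implies $\mathrm{rk}(\mathcal P)\le N+1$. The resulting lift has no larger block order than the formulation.*

*Proof.* Use (P2) to shift $\boldsymbol\mu^0$ to a positive vector $\boldsymbol\mu^1$. This preserves the subdifferential. Let $\mathcal S$ be the feasible set in (3.3) with $\boldsymbol\sigma=\boldsymbol\sigma^0$ and $\boldsymbol\mu$ variable. By Lemma 1(c) and convexity, $\bar{\boldsymbol x}\in\mathcal P$ if and only if

$$\tau-\phi(\boldsymbol\mu^1,\boldsymbol\sigma^0)-\bar{\boldsymbol x}^T(\boldsymbol\mu-\boldsymbol\mu^1)\ge0\quad\text{on }\mathcal S.\tag{4.1}$$

The kernel of $\boldsymbol A$ at a relative interior point of $\mathcal S$ is contained in its kernel throughout the affine hull of $\mathcal S$. Restrict to this hull and remove that kernel, block by block. This gives a strictly feasible description of $\mathcal S$.

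By conic duality, (4.1) holds exactly when its left side equals $\langle\boldsymbol Y,\boldsymbol A\rangle+y_0$ on the hull, for some block-diagonal $\boldsymbol Y\succeq0$ and $y_0\ge0$. This is a system of linear equations in $(\bar{\boldsymbol x},\boldsymbol Y,y_0)$. Since $\mathcal P$ is bounded, the system determines $\bar{\boldsymbol x}$ as an affine function of $(\boldsymbol Y,y_0)$. □

## 5 Grid Networks

The idea is that pairwise independence can force a small probability onto paths that visit many of the arcs $e_i$. These paths will encode cuts. Paths that visit at most two of the arcs restore pairwise independence, and the criticality indices record the correction they make.

### 5.1 Construction

Put $L=6n$. A path in the grid is a nondecreasing function $H:[L+1]\to\{0,\dots,L+2\}$, where $H(i)$ is the height of its $i$th horizontal arc. Every function of a single value $H(i)$ is linear in $\boldsymbol x$.

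For $i\in[L+1]$, let $e_i$ be the horizontal arc in column $i$ at height $i$. Thus $s_i=\mathbf 1[H(i)=i]$. Write $z=s_{L+1}$ and $o=\mathbf 1[H(L)=0]$.

Call $i\in[L]$ a *marker* if $3$ divides $i$. Set $p_i=1$ for markers and $p_i=1/2$ for the other $i\in[L]$. Choose

$$q_i=\frac{p_i}{2L}\quad(i\in[L]),\qquad q_{L+1}=\frac1{8L},\qquad \eta=q_Lq_{L+1}=\frac1{16L^2}.$$

A path is *admissible* if $H(L)\in\{0,L,L+2\}$. An admissible path is *long* if $z=s_L=1$, and *short* otherwise. A short path with $z=1$ has $H(L)=0$. Consequently

$$zs_i=0\quad\text{for all }i\in[L]\text{ on every short path}.\tag{5.1}$$

A long path *encodes* $\boldsymbol b\in\{0,1\}^n$ if

$$(s_{6u-5},\dots,s_{6u})=(b_u,\,1-b_u,\,1,\,1-b_u,\,b_u,\,1)\quad\text{for all }u\in[n].$$

All functions defined below have the form $Q(\boldsymbol s)-\boldsymbol r^T\boldsymbol x$ with $\deg Q\le2$. Under a $\boldsymbol q$-independent path, the expectation of such a function is $\bar Q-\boldsymbol r^T\mathbb E\tilde{\boldsymbol x}$. It is therefore an affine function on $\mathcal P$.

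**Markers.** For a marker $c$, let $f_c=z(s_L-s_c)$. This is $0$ on short paths and $1-s_c$ on long paths.

**Intervals.** Let $I=[a,a']\subseteq[L]$ be an integer interval containing a marker, and let $c$ be its first marker. Put

$$S=\sum_{i\in I}s_i,\qquad P=\sum_{i\in I}p_i,\qquad\omega=\mathbf 1[H(a)>a']+o.$$

Then $\omega\in\{0,1\}$, and $\omega=1$ implies $S=0$. Define

$$g_I=(S-1)(S-2)-2\omega+z\big[(3-2P)S+(P^2-2)s_L\big]+2f_c.$$

Using (5.1), we obtain

$$\begin{aligned}g_I&=(S-1)(S-2)-2\omega\ge0&&\text{on short paths},\\ g_I&=(S-P)^2+2(1-s_c-\omega)\ge(S-P)^2&&\text{on long paths}.\end{aligned}\tag{5.2}$$

We use the triples $[c-2,c]$ for markers $c$ and, for $u<v$ in $[n]$, the intervals

$$I_{uv}=[6u-4,\,6v-5],\qquad J_{uv}=[6u-4,\,6v-2].$$

On a path encoding $\boldsymbol b$, the partial sums of $s_i-p_i$ equal $b_u-\frac12$ at position $6u-5$ and $\frac12-b_u$ at position $6u-2$. On such a path, therefore,

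$$(S-P)^2=\mathbf 1[b_u\ne b_v]\ \text{ for }I_{uv},\qquad (S-P)^2=\mathbf 1[b_u=b_v]\ \text{ for }J_{uv}.\tag{5.3}$$

**Complementary pairs.** For $u\in[n]$, put $i=6u-5$, $c=i+2$ and $j=i+3$. Define

$$\lambda_u=s_is_j+(1-s_c)(1-s_j)+\mathbf 1[H(i)<i]-\mathbf 1[H(c)=i]-\mathbf 1[H(c)>j]-2o.$$

The three subtracted indicators are mutually exclusive, and $\lambda_u\ge0$ in each case:

- If $H(c)=i$, then $s_c=0$ and $\mathbf 1[H(i)<i]=1-s_i$. Hence $\lambda_u=(1-s_i)(1-s_j)$.
- If $H(c)>j$, then $s_c=s_j=0$, so the second term is $1$.
- If $o=1$, then $\lambda_u=0$.

Thus $\lambda_u\ge0$ on every path, and $\lambda_u\ge s_is_j$ when $s_c=1$. Now set

$$h_u=2\lambda_u+z(s_L-s_i-s_j)+2f_c.$$

On short paths, $h_u\ge0$. On long paths, $h_u\ge(1-s_i-s_j)^2$. Indeed, $h_u\ge2s_is_j+1-s_i-s_j$ if $s_c=1$, and $h_u\ge1$ if $s_c=0$.

Finally, let

$$\Psi=\sum_{c\text{ marker}}\big(f_c+g_{[c-2,c]}\big)+\sum_{u\in[n]}h_u.$$

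**Lemma 4.** *(a) On every admissible path, $\Psi\ge0$. On a long path that encodes no vector, $\Psi\ge1$.*

*(b) For each $\boldsymbol b\in\{0,1\}^n$, there is a $\boldsymbol q$-independent path, supported on admissible paths, such that*

$$\mathbb E\Psi=0,\qquad\mathbb Eg_{I_{uv}}=\eta\,\mathbf 1[b_u\ne b_v],\qquad\mathbb Eg_{J_{uv}}=\eta\,\mathbf 1[b_u=b_v].$$

*Proof.* (a) Every summand is nonnegative on admissible paths. A long path with $\Psi<1$ visits all markers, has sum $2$ on every triple, and satisfies $s_{6u-5}+s_{6u-2}=1$ for all $u$. It therefore encodes a vector.

(b) For $T\subseteq[L+1]$, let $H_T(a)$ be the least element of $T\cup\{L+2\}$ that is at least $a$. Make two exceptions:

- For $T=\{L+1\}$, set $H_T=0$ on $[L]$.
- For $T=\{i,i+3\}$ with $i=6u-5$, lower $H_T(i+1)$ and $H_T(i+2)$ to $i$.

In every case $H_T$ is nondecreasing, and its set of fixed points is $T$.

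Choose $T$ at random as follows.

1. Give mass $\eta/2$ to each of the two sets of fixed points that encode $\boldsymbol b$ and $\boldsymbol 1-\boldsymbol b$. Both contain $L$ and $L+1$.
2. Give mass $q_{L+1}-\eta$ to $\{L+1\}$.
3. Give each pair $\{i,j\}\subseteq[L]$ the mass needed to make $\mathbb P(i,j\in T)=q_iq_j$.
4. Give each singleton $\{i\}\subseteq[L]$ the mass needed to make $\mathbb P(i\in T)=q_i$.
5. Give the remaining mass to $\emptyset$.

The masses in step 3 are nonnegative because $q_iq_j\ge\eta$. Those in step 4 are at least $q_i(1-q_{L+1}-\sum_{j\le L}q_j)>0$. The nonempty sets have total mass at most $\sum_iq_i<1$. Also, $\mathbb P(i,L+1\in T)=\eta p_i=q_iq_{L+1}$. Thus $H_T$ is $\boldsymbol q$-independent, and every path in its support is admissible.

On the support, $\omega=\mathbf 1[S=0]$ for all the intervals we use. This is immediate except under the second exception. There, the only such intervals that start in a modified column start at $i+1$ and contain $i+3$, so $S=1$ and $\omega=0$. Short paths in the support have $S\le2$. By (5.2), $g_I$ vanishes on them and equals $(S-P)^2$ on the two long paths.

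Next, $\lambda_u=0$ on the support. If $T=\{L+1\}$ or $T=\{6u-5,6u-2\}$, this follows from the case analysis above. In all other cases, with $i,c,j$ as in the definition of $\lambda_u$, we have $s_is_j=0$, $H(i)\ge i$, $H(c)\ge c$ and $\mathbf 1[H(c)>j]=(1-s_c)(1-s_j)$.

Hence $\Psi=0$ on the support, and (5.3) gives the remaining two identities. □

### 5.2 Proof of Proposition 1

(a) Given a graph $([n],E)$ and an integer $0\le\kappa<|E|$, it is NP-hard to decide whether some $\boldsymbol b\in\{0,1\}^n$ has at most $\kappa$ edges with $b_u=b_v$ [6]. Define

$$g=\sum_{uv\in E}g_{J_{uv}}+|E|\,\Psi-(\kappa+1)zs_L+\Lambda\,\mathbf 1[H(L)\notin\{0,L,L+2\}],$$

where $\Lambda$ is the sum of the absolute values of the coefficients in the other terms. Write $g=Q(\boldsymbol s)-\boldsymbol r^T\boldsymbol x$. All coefficients are integers bounded by a polynomial in $n$.

For a no-instance, $g\ge0$ on every path:

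- On inadmissible paths, this follows from the choice of $\Lambda$.
- On short paths, and on long paths that encode no vector, it follows from (5.2) and Lemma 4(a).
- On encoding paths, it follows from (5.2) and (5.3), since at least $\kappa+1$ edges have $b_u=b_v$.

So $Q$ is a majorant of $\boldsymbol r$. For a yes-instance, Lemma 4(b) gives a $\boldsymbol q$-independent path with $\mathbb Eg\le-\eta$. Hence $v(\boldsymbol r)\ge\bar Q+\eta$.

Apply Lemma 2 with $\gamma=\eta/2$, $\beta=\bar Q+\gamma$ and $\Gamma=\|Q\|_1+\|\boldsymbol r\|_1+1$. All resulting data can be written with polynomially bounded numerators and a polynomially bounded common denominator. The objective values are also polynomially bounded, so a fully polynomial approximation scheme would reach accuracy $\epsilon$ in polynomial time.

(b) Intersect $\mathcal P$ with the affine space defined by

$$\mathbb P(\text{inadmissible})=0,\qquad\mathbb E\Psi=0,\qquad\mathbb Eg_{I_{uv}}+\mathbb Eg_{J_{uv}}=\eta\quad(u<v).$$

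Consider a $\boldsymbol q$-independent path whose mean lies in this section. It is long with probability $\eta$, and by Lemma 4(a) it then encodes a random vector $\boldsymbol b$. By (5.2) and (5.3),

$$\mathbb Eg_{I_{uv}}\ge\eta\,\mathbb P(b_u\ne b_v\mid\text{long}),\qquad\mathbb Eg_{J_{uv}}\ge\eta\,\mathbb P(b_u=b_v\mid\text{long}).$$

The left sides sum to $\eta$, so both inequalities are equalities. Thus the affine map $(\mathbb Eg_{I_{uv}}/\eta)_{u<v}$ sends the section into $\mathrm{CUT}_n$. By Lemma 4(b) and convexity, it is onto. Lemma 3 and the bounds quoted in Section 2.2 complete the proof, since $m=\Theta(n^2)$. □

### 5.3 Proof of Proposition 2

Take the grid instance with moments $(\boldsymbol\mu^0+\delta\boldsymbol r,\boldsymbol\sigma^0)$, and let $\phi$ be its value. For each $i$, add an arc $e_i'$ from the tail of $e_i$ to the final node. Give it standard deviation zero, and the same length as the route that goes straight up and then along the top row. That route is deterministic, so the makespan is unchanged.

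Prescribe correlation $\rho=1-\tau^2/2$ between $\tilde\xi_{e_i}$ and $\tilde\xi_{e_i'}$, where $0<\tau<1$. Prescribe correlation zero for all other pairs with a common tail, and for all pairs entering the final node. These correlation matrices are positive definite.

Any uncorrelated vector on the grid extends to this model. Take $\tilde\xi_{e_i'}=\rho\tilde\xi_{e_i}+\sqrt{1-\rho^2}\,\tilde\zeta_i$, with independent standardized variables $\tilde\zeta_i$. Conversely, in this model the $\tilde\xi_{e_i'}$ are uncorrelated, and $\mathbb E|\tilde\xi_{e_i}-\tilde\xi_{e_i'}|\le\tau$.

The new value therefore lies in $[\phi,\phi+\tau(L+1)]$, and an inverse-polynomial $\tau$ preserves the gap. Properties (P1) and (P2) also hold in this model, so the moments can be made positive and rational as before. □

## 6 Series-Parallel Networks

Here the construction of Section 5 is unavailable. We use the following lemma in its place.

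**Lemma 5.** *Let $p_1,\dots,p_k\in(0,1)$ be rational, and let $W=1+\sum_i(1/p_i-1)$. Pairwise independent events with probabilities $p_i$ occur simultaneously with probability at most $1/W$. It is NP-hard to decide whether equality can hold.*

*Proof.* See Appendix. □

*Proof of Proposition 3.* (a) The makespan is a sum over blocks. So is $\phi$, because feasible distributions for different blocks can be combined independently. By Sauer's lemma [18], each block has at most $(m+1)^{\nu(\mathcal G)}$ paths. Apply (3.4) to each block.

(b) Let $e_1,\dots,e_k$ be the shattered arcs. Their block is a parallel composition. They lie on a common path, and hence in one branch. Choose an arc in another branch, and let $\boldsymbol r$ be its unit vector.

Given an instance of Lemma 5, set $q_i=1-p_i$. Every pattern $\boldsymbol s$ is realized by a path, and paths through the chosen arc have $\boldsymbol s=\boldsymbol0$. Hence $\mathcal P\neq\emptyset$, and $v(\boldsymbol r)$ is the largest value of $\mathbb P(\boldsymbol s=\boldsymbol 0)$ under pairwise independence.

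This is the value of a linear program with $O(k^2)$ independent equations, whose matrix and objective have entries in $\{0,1\}$. Cramer's rule gives a computable integer $\Gamma$, of polynomial bit length, that bounds the denominators of $v(\boldsymbol r)$ and $1/W$, and also $\|Q\|_1$ for some optimal majorant $Q$. So either $v(\boldsymbol r)=1/W$ or $v(\boldsymbol r)\le1/W-\Gamma^{-2}$. Apply Lemma 2 with $\gamma=1/(2\Gamma^2)$ and $\beta=1/W-\gamma$. □

## 7 Conclusions

The compact formulations of [1] leave most correlations unspecified. On the grids used in that paper, declaring all of them to be zero makes the problem strongly NP-hard and rules out every exact SDP of polynomial size. On series-parallel networks, one deadline arc already causes NP-hardness.

Our gaps are inverse-polynomial for grids and exponentially small for series-parallel networks. They do not exclude a polynomial-time approximation scheme, and the size bounds concern exact formulations only. We also do not know whether Proposition 3(b) holds without the series-parallel assumption.

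## Appendix

### Proof of Lemma 5

Let $Y_i$ be the indicators of the events, and put $w_i=1/p_i$ and $T=\sum_iw_iY_i-(k-1)$. Pairwise independence gives $\mathbb ET=1$ and $\mathbb ET^2=W$. On the event $\mathcal E$ that all $Y_i$ equal $1$, we have $T=W$. Therefore

$$\mathbb P(\mathcal E)\le1/W,\ \text{ with equality if and only if $T=0$ almost surely outside }\mathcal E.\tag{A.1}$$

**The instance.** We reduce from 3-edge-colouring of cubic graphs, which is NP-complete [8]. The *elements* are the edges and the pairs (vertex, colour). For each edge $ab$ and colour $c$, form the *set* $\{ab,(a,c),(b,c)\}$. There are $h$ elements and $h$ sets, where $h$ is three times the number of edges. Exact covers correspond to proper colourings. We may assume that $h$ is large.

Assign distinct primes $\pi_u\le h^2$ to the elements. Let $N$ be a power of two with $h^{15}\le N<2h^{15}$, and write $D=N^2=2^\ell$. There are $d=h+\ell$ *types*: one for each set $C$, and $\ell$ *fillers*. Their weights are

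$$w_C=2-\frac1D\Big(\lceil2N/3\rceil+\sum_{u\in C}\frac1{\pi_u}\Big),\qquad w_1=\frac32,\qquad w_i=\frac32+2^{-i}\quad(2\le i\le\ell).$$

From now on, $\boldsymbol w$ and $\boldsymbol p=(1/w_j)_j$ are indexed by types. Each type $j$ has $N$ events of probability $p_j\in[\frac12,\frac23]$.

Let $R=N\sum_j(w_j-1)$. Add one further event with indicator $Y_0$ and probability $p_0=1/w_0$. Here $w_0$ is the largest number not exceeding $R$ for which $Dw_0-\sum_u1/\pi_u$ is an integer. The instance has polynomial bit length, and $W=w_0+R$.

If $K_j$ counts the events of type $j$ that occur, then $T=w_0Y_0+\boldsymbol w^T\boldsymbol K-dN$. For an integer vector $\boldsymbol K$, distinctness of the primes gives

$$D(w_0+\boldsymbol w^T\boldsymbol K)\in\mathbb Z\iff\sum_{C\ni u}K_C\equiv1\pmod{\pi_u}\ \text{ for every }u.\tag{A.2}$$

Put $\theta=w_0/W\in[\frac12-\frac1D,\frac12]$ and $y_j=N(p_j-\theta)/(1-\theta)$. Direct substitution gives

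$$\tfrac13\le y_C\le\tfrac13+O(1/N),\qquad \tfrac N7\le y_i\le\tfrac N3+1\ \text{ for fillers},\qquad\boldsymbol w^T\boldsymbol y=dN-w_0.\tag{A.3}$$

**Equality implies an exact cover.** Suppose that equality holds in (A.1). The event $\mathcal F=\{Y_0=1\}\setminus\mathcal E$ has probability $(1-\theta)/w_0>0$. Pairwise independence gives $\mathbb E[\boldsymbol K\mid\mathcal F]=\boldsymbol y$.

On $\mathcal F$ we have $T=0$, so by (A.2) the sets with $K_C>0$ cover all elements. By (A.3), $\mathbb E[\sum_CK_C\mid\mathcal F]<h/3+1$. Some outcome therefore covers the $h$ elements by at most $h/3$ triples, and this is an exact cover.

**An exact cover implies equality.** We construct the distribution in four steps.

*Step 1: rounding.* Since $w_i-w_1=2^{-i}$, every $a\in D^{-1}\mathbb Z$ is an integer combination of filler weights with $\ell_1$-norm $O(|a|+\ell)$. The following integer vectors are orthogonal to $\boldsymbol w$:

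- $7\boldsymbol e_1-6\boldsymbol e_2$, and $\boldsymbol e_1+\boldsymbol e_i-2\boldsymbol e_{i+1}$ for $2\le i<\ell$. We call these the filler relations.
- For each set $C$, the vector $P_C\boldsymbol e_C$ minus a filler representation of $P_Cw_C$, where $P_C=\prod_{u\in C}\pi_u\le h^6$.

These $d-1$ vectors are linearly independent, and their norms sum to some $U=O(h^7)$.

Suppose a real point differs from an integer point by a linear combination of these vectors. Round each coefficient up or down without bias. The result is a random integer vector whose mean is the real point. It lies within distance $U$ of that point and has the same inner product with $\boldsymbol w$.

*Step 2: the case $Y_0=1$.* Shift the colours of a proper colouring cyclically at random. This gives a random exact cover containing each set with probability $1/3$. Let $K'_C$ be the indicator of $C$ in this cover, increased by $P_C$ with probability $(y_C-\frac13)/P_C$. Then $\mathbb EK_C'=y_C$, and the congruences in (A.2) hold. Hence some integer filler coordinates give $\boldsymbol w^T\boldsymbol K'=dN-w_0$.

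Now choose real filler coordinates with the same total, keeping coordinate $i$ equal to $y_i$ for $i\ge2$. By (A.3), the first filler coordinate has mean $y_1$ and differs from $y_1$ by $O(h^7)$. Round using the filler relations only. We obtain an integer vector with

$$\mathbb E\boldsymbol K'=\boldsymbol y,\qquad\boldsymbol w^T\boldsymbol K'=dN-w_0,\qquad\|\boldsymbol K'-\boldsymbol y\|=O(h^7),\qquad \boldsymbol K'\in[0,N]^d.$$

Given $Y_0=1$, take $\boldsymbol K=N\boldsymbol 1$ with probability $\theta$, and $\boldsymbol K=\boldsymbol K'$ otherwise. Let $\boldsymbol V=N\,\mathrm{Diag}(p_j(1-p_j))$. Then $\boldsymbol V\boldsymbol w=N(\boldsymbol 1-\boldsymbol p)$ and $\boldsymbol w^T\boldsymbol V\boldsymbol w=R$. The conditional mean of $\boldsymbol K$ is $N\boldsymbol p$, and its conditional covariance is

$$\boldsymbol C_1=\frac{w_0}{R}\boldsymbol V\boldsymbol w\boldsymbol w^T\boldsymbol V+(1-\theta)\operatorname{Cov}(\boldsymbol K').$$

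*Step 3: the case $Y_0=0$.* We seek a distribution on the integer points of $[0,N]^d$ that satisfy $\boldsymbol w^T\boldsymbol K=dN$. It must have mean $N\boldsymbol p$ and covariance

$$\boldsymbol C_0=(\boldsymbol V-p_0\boldsymbol C_1)/(1-p_0).$$

We have $\boldsymbol C_0\boldsymbol w=\boldsymbol 0$. For $\boldsymbol a\perp\boldsymbol w$,

$$\boldsymbol a^T(\boldsymbol V-\boldsymbol V\boldsymbol w\boldsymbol w^T\boldsymbol V/R)\boldsymbol a=\min_\alpha\,(\boldsymbol a-\alpha\boldsymbol w)^T\boldsymbol V(\boldsymbol a-\alpha\boldsymbol w)\ge\tfrac{2N}9\|\boldsymbol a\|^2.$$

Since $\operatorname{Cov}(\boldsymbol K')$ has norm $O(h^{14})$, it follows that $U^2\boldsymbol I\preceq\boldsymbol C_0\preceq N\boldsymbol I$ on $\boldsymbol w^\perp$.

The covariances attainable with the required support and mean form a compact convex set. By separation, it suffices to find, for each symmetric $\boldsymbol A$ on $\boldsymbol w^\perp$, an attainable $\boldsymbol C$ with $\langle\boldsymbol A,\boldsymbol C-\boldsymbol C_0\rangle\ge0$.

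Write $\boldsymbol A=\boldsymbol A_+-\boldsymbol A_-$ for its positive and negative parts, and let $\boldsymbol\Pi$ project onto the range of $\boldsymbol A_-$. Let $(\alpha_i,\boldsymbol v_i)$ be the orthonormal eigenpairs of $\boldsymbol C_0-U^2\boldsymbol\Pi\succeq0$ on $\boldsymbol w^\perp$. Choose uniformly among the points $N\boldsymbol p\pm\sqrt{(d-1)\alpha_i}\,\boldsymbol v_i$, and round as in Step 1. This is possible because the hyperplane $\boldsymbol w^T\boldsymbol K=dN$ contains an integer point.

The result lies within distance $\sqrt{dN}+U\le N/3$ of $N\boldsymbol p$, and hence in the box. Its covariance is $\boldsymbol C=\boldsymbol C_0-U^2\boldsymbol\Pi+\boldsymbol E$, where $0\preceq\boldsymbol E\preceq U^2\boldsymbol I$. Thus

$$\langle\boldsymbol A,\boldsymbol C-\boldsymbol C_0\rangle=\langle\boldsymbol A_+,\boldsymbol E\rangle+\langle\boldsymbol A_-,U^2\boldsymbol I-\boldsymbol E\rangle\ge0.$$

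*Step 4: from counts to events.* Draw $Y_0$ with mean $p_0$, and draw $\boldsymbol K$ by Step 2 or Step 3. Then $\mathbb E[\boldsymbol K\mid Y_0]=N\boldsymbol p$ and $\operatorname{Cov}(\boldsymbol K)=\boldsymbol V$. Independently for each type $j$, let a uniformly random $K_j$-subset of its events occur.

The counts and $Y_0$ have the same first two moments as under mutual independence. By symmetry within each type, the events are therefore pairwise independent with the prescribed probabilities. By construction $T=0$ outside $\mathcal E$, so equality holds in (A.1). □
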